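\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\arank}{\mathrm{rank}^{\infty}_{\mathrm{psd}}}
\newcommand{\anrank}{\mathrm{rank}^{\infty}_{+}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pmone}{\{-1,1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{A log-rank theorem for the amortized PSD-rank\\ of matrices with entries of bounded ratio}
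\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amortized PSD-rank of a nonnegative matrix $A$ is the limit of $\prank(A^{\otimes k})^{1/k}$. Its logarithm is the number of qubits per sample that two players need in order to sample exactly from many copies of the distribution proportional to $A$. We show that if $A$ has rank $r$ and its entries are positive and within a factor $\kappa$ of each other, then its amortized PSD-rank is at most $r^{O(\sqrt\kappa)}$. For constant $\kappa$ the quantum cost per sample is therefore $\Theta(\log r)$, although a single sample can cost $\Omega(r)$ qubits. The exponent $\sqrt\kappa$ is optimal up to a constant factor whenever $\kappa\ge2$ and $r\ge\kappa^2$. The proof of optimality also shows that the slack matrix of the correlation polytope on $n$ variables has amortized PSD-rank $2^{\Omega(n)}$. For $\kappa\le1.01$ we show that the amortized PSD-rank is exactly $\sqrt r$, while the amortized nonnegative rank can be $2^{\Omega(r^{1/4})}$.
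\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} of a nonnegative matrix $A$, written $\prank(A)$, is the least $s$ such that $A(x,y)=\Tr(E_xF_y)$ for some $s$-by-$s$ positive semidefinite matrices $E_x$ and $F_y$. For the slack matrix of a polytope, it measures the size of the smallest semidefinite program describing that polytope \cite{GPT13,FMP+12}. For a joint probability distribution, its logarithm is the number of qubits that two players must exchange to sample from the distribution without error \cite{JSWZ13}. The nonnegative rank plays the same roles for linear programs and for classical bits.

Lee, Wei and de Wolf \cite{LWW17} looked for lower bounds on PSD-rank that come from quantum information theory, with the eventual aim of bounds superpolynomial in the ordinary rank. They compared five bounds $B_1,\ldots,B_5$, based on rank, mutual information, fidelity and the structure of measurements. Like most information-theoretic bounds, all five satisfy $B(A^{\otimes k})\ge B(A)^k$. The same paper observed that PSD-rank itself does not: there is a $2$-by-$2$ matrix with $\prank(A\otimes A)<\prank(A)^2$. The most that any bound of this kind can certify is therefore the \emph{amortized PSD-rank}
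\[
\arank(A)=\lim_{k\to\infty}\prank(A^{\otimes k})^{1/k}.
\]
This is also the relevant quantity when the players want many independent samples, since $\log\arank(A)$ is the cost per sample. Its classical counterpart $\anrank(A)$, defined from the nonnegative rank, is studied in \cite{CLT23}.

Single copies are by now much better understood. Lee, Raghavendra and Steurer \cite{LRS15} proved superpolynomial lower bounds for the correlation polytope and for approximating constraint satisfaction problems. Exponential and nearly exponential bounds followed in 2026 \cite{Ope26,KL26,PP26}. In the results on approximation within a constant factor, the hard matrices have all their entries within a constant factor of each other. Such a matrix can have rank $r$ and PSD-rank $2^{\Omega(r)}$ \cite{PP26}.

None of these lower bounds is known to be supermultiplicative. The bounds $B_1,\ldots,B_5$ are, but Riazanov and Vyalyi \cite{RV17} showed that they never exceed a polynomial in the rank and the logarithm of the matrix size. This leaves a basic question. Does the large gap between rank and PSD-rank survive amortization, or is the amortized quantum cost governed by the logarithm of the rank?

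\subsection{Our results}

The answer depends on the \emph{spread} of the matrix, by which we mean the ratio between its largest and its smallest entry.

Our main result is a log-rank theorem for positive matrices of bounded spread (Theorem~\ref{thm:main}). If $A$ has rank $r$ and spread at most $\kappa$, then
\[
\tfrac12\log r\;\le\;\log\arank(A)\;\le\;O(\sqrt\kappa\,\log r).
\]
The factorizations are exact, and the bound does not involve the size of $A$. For constant $\kappa$, a matrix with $N$ rows can be sampled $k$ times using $\log N+O(k\log r)$ qubits. Thus the players pay once for the trivial protocol, and each further sample costs only $O(\log r)$. It follows that no supermultiplicative lower bound can be superpolynomial in the rank on matrices of constant spread. The upper bound extends to bipartite quantum states of bounded condition number (Theorem~\ref{thm:states}).

Second, we show that the dependence on the spread is optimal (Theorem~\ref{thm:tight}). For all $\kappa\ge2$ and $r\ge\kappa^2$ there is a matrix of rank at most $r$ and spread at most $\kappa$ with amortized PSD-rank $r^{\Omega(\sqrt\kappa)}$. With no restriction on the spread, the amortized PSD-rank can be $2^{\Omega(\sqrt r)}$, and this happens for the slack matrix of the correlation polytope (Corollary~\ref{cor:cor}). We know of no earlier lower bound on amortized PSD-rank that is superpolynomial in the rank.

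Finally, we consider matrices of spread at most $1.01$. Their amortized PSD-rank is exactly $\sqrt r$ (Theorem~\ref{thm:exact}). Their amortized nonnegative rank, on the other hand, can be $2^{\Omega(r^{1/4})}$ (Theorem~\ref{thm:classical}), so the log-rank theorem has no classical analogue.

The upper bound comes from a polynomial identity. We certify that $t_1\cdots t_k$ is nonnegative on the box $[1,\kappa]^k$, using squares of degree linear in $k$ and only one constraint of the box in each term. When entries of $A$ are substituted for the variables, the cost of the squares is controlled by the rank, and the single constraint costs a factor $N$. The lower bound combines a lifting argument with a form of Grigoriev's knapsack lower bound \cite{Gri01} that tolerates constant relative error. We discuss the origins of these ingredients where they are used.

\section{Preliminaries}

All matrices are finite, $\log$ has base $2$, and $\N=\{0,1,2,\ldots\}$. For $n\in\N^k$ we write $|n|=\sum_in_i$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. We use $\circ$ for the entry-wise product, $\fro{\cdot}$ for the Frobenius norm, and $J$ for the all-ones matrix. Expectations are over the uniform distribution unless another one is named.

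\subsection{PSD-rank}

We allow complex Hermitian factors. Requiring real factors at most doubles the PSD-rank \cite{LWW17}, so it does not affect $\arank$. Multiplying rows and columns by positive numbers changes neither $\prank$ nor $\arank$. We use the following standard properties.

\begin{fact}[\cite{GPT13,FGP+15,LWW17}]\label{ft:basic}
Let $A$ and $B$ be nonnegative matrices. Then $\prank(A)$ is at least $\sqrt{\rank(A)}$ and at most the number of distinct rows of $A$. Moreover $\prank(A+B)\le\prank(A)+\prank(B)$, and both $\prank(A\circ B)$ and $\prank(A\otimes B)$ are at most $\prank(A)\,\prank(B)$.
\end{fact}

By Fekete's lemma the limit defining $\arank(A)$ exists. As rank is multiplicative,
\begin{equation}\label{eq:trivial}
\sqrt{\rank(A)}\le\arank(A)\le\prank(A).
\end{equation}

\subsection{Background on sums of squares}

We write $T_n$ for the Chebyshev polynomial of degree $n$. It satisfies $|T_n|\le1$ on $[-1,1]$ and $T_n(1+s)\ge1+n^2s$ for $s\ge0$. If $n$ is odd, then $T_n(0)=0$ and $|T_n'(0)|=n$.

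\begin{definition}
Let $I=[a,a']$ be an interval and let $\cP$ be a linear space of real polynomials in $t_1,\ldots,t_k$. Define $Q_I(\cP)$ as the convex cone of all polynomials
\[
\sigma_0+\sum_{i=1}^k(t_i-a)(a'-t_i)\,\sigma_i,
\]
where $\sigma_0,\ldots,\sigma_k$ are sums of squares of elements of $\cP$. We write $\cP_D$ for the space of polynomials of total degree at most $D$.
\end{definition}

Such expressions are known as Putinar certificates. In one variable they always exist, by the Markov--Luk\'acs theorem.

\begin{fact}[{\cite[Section 1.21]{Sze75}}]\label{ft:lukacs}
A univariate polynomial of degree at most $2D$ that is nonnegative on $I$ belongs to $Q_I(\cP_D)$.
\end{fact}

If $h:\pmone^m\to\R$ has degree at most $d\le m$, then its average over $\{z:\sum_iz_i=t\}$ is given by a unique univariate polynomial $\overline h(t)$ of degree at most $d$. For odd $m$ no point of the cube has coordinate sum $0$, but squares of low degree cannot detect this.

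\begin{fact}[\cite{Gri01}; see also \cite{Lau03,LPWY16}]\label{ft:grigoriev}
Let $m$ be odd and let $p:\pmone^m\to\R$ have degree at most $(m-1)/2$. Then $\overline{p^2}(0)\ge0$.
\end{fact}

\section{An upper bound on amortized PSD-rank}

In this section we reduce the problem of factorizing $A^{\otimes k}$ to that of finding a certificate for the monomial $t_1\cdots t_k$, and then construct the certificate.

\subsection{From certificates to factorizations}

For a polynomial $p$ in $k$ variables, let $p[A]$ be the matrix with entries
\[
p[A](x,y)=p\big(A(x_1,y_1),\ldots,A(x_k,y_k)\big).
\]
In particular $A^{\otimes k}=(t_1\cdots t_k)[A]$. For a single copy, the idea of applying squares of polynomials to a matrix of low rank appears in \cite{Bar12,DSPC13}.

\begin{lemma}\label{lem:cert}
Let $A$ have $N$ rows, rank $r$, and entries in $I$. Suppose that $t_1\cdots t_k\in Q_I(\cP)$, and let $s$ be the dimension of the span of all columns of all matrices $p[A]$ with $p\in\cP$. Then
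\[
\prank(A^{\otimes k})\le(kN+1)\,s.
\]
For $\cP=\cP_D$ this span has dimension at most $\binom{rk+D}{D}$, and at most $\binom{(r-1)k+D}{D}$ if the column space of $A$ contains the all-ones vector.
\end{lemma}

\begin{proof}
A basis of the span gives vectors $\phi_x\in\R^s$, independent of $p$, such that $p[A](x,y)=\langle\phi_x,\psi_{p,y}\rangle$ for suitable $\psi_{p,y}\in\R^s$. If $\sigma=\sum_jp_j^2$ with $p_j\in\cP$, then the matrices $\phi_x\phi_x^T$ and $\sum_j\psi_{p_j,y}\psi_{p_j,y}^T$ factorize $\sigma[A]$. So $\prank(\sigma[A])\le s$. The matrix $((t_i-a)(a'-t_i))[A]$ is nonnegative and has at most $N$ distinct rows. Fact~\ref{ft:basic} now gives the first claim.

For the second, write $A(x,y)=\langle\alpha_x,\beta_y\rangle$ with $\alpha_x,\beta_y\in\R^r$. Every column of $p[A]$ is a polynomial of degree at most $D$ in the $rk$ coordinates of $\alpha_{x_1},\ldots,\alpha_{x_k}$. If the all-ones vector lies in the column space, we can take the first coordinate of every $\alpha_x$ to be $1$.
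\end{proof}

\subsection{A certificate for the product of the variables}

\begin{theorem}\label{thm:cert}
For every $\kappa>1$ and $k\ge1$ we have $t_1\cdots t_k\in Q_{[1,\kappa]}(\cP_D)$, where
\[
D=\big(48k+9\lceil\log(5\sqrt\kappa)\rceil\big)\cdot\lceil200\sqrt\kappa\,\rceil=O\big(\sqrt\kappa\,(k+\log\kappa)\big).
\]
\end{theorem}

Note that the degree is linear in $k$, although the minimum of $t_1\cdots t_k$ on the box is exponentially smaller than its maximum. Throughout this subsection $I=[1,\kappa]$ and $L=\lceil200\sqrt\kappa\,\rceil$. We begin with a series expansion in one variable.

\begin{lemma}\label{lem:series}
Let $\beta_n=(n+1)4^{-n}$. There are univariate polynomials $w,h_0,h_1,\ldots$ with $\deg w\le L$, $\deg h_n\le(3n+1)L$ and $h_0=w/\sqrt2$, such that on $I$
\[
|w-\sqrt t\,|\le\frac1{200},\qquad|h_n|\le\beta_nw,\qquad t=\frac{w^2}2+\Big(\sum_{n\ge0}h_n\Big)^2 .
\]
\end{lemma}

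\begin{proof}
On $[-1,1]$ we have the Chebyshev expansion
\[
|s|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\,T_{2j}(s).
\]
Stopping at $j=L$ gives a polynomial of degree $L$ in $s^2$ with error at most $1/L$. Substitute $s=\sqrt{t/\kappa}$ and multiply by $\sqrt\kappa$ to obtain $w$.

Next let $\xi(t)=T_L\big(1+\frac{1-t}\kappa\big)/T_L\big(1+\frac1\kappa\big)$. The denominator is at least $L^2/\kappa$, so $|\xi|\le1/200$ on $I$. Since $\xi(0)=1$, we have $1-\xi=tq$ for a polynomial $q$ of degree less than $L$. Define $\zeta=1-w^2q$. On $I$, the number $1-\zeta=(w^2/t)(1-\xi)$ lies between $(1-\frac1{200})^3$ and $(1+\frac1{200})^3$. Thus $\xi$ and $\zeta$ have degree at most $3L$, and on $I$ they satisfy
\[
|\xi|,|\zeta|\le\frac1{32}\qquad\text{and}\qquad\frac t{w^2}=\frac{1-\xi}{1-\zeta}.
\]

For complex $X,Y$ of modulus at most $1/8$, the ratio $(1-X)/(1-Y)$ is within $2/7$ of $1$. Hence the principal square root
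\[
\sqrt{\frac{1-X}{1-Y}-\frac12}=\sum_{j,l\ge0}c_{jl}X^jY^l
\]
is holomorphic near this polydisc and bounded by $1$ on it. Its coefficients are real, $c_{00}=1/\sqrt2$, and $|c_{jl}|\le8^{j+l}$ by Cauchy's estimate. The polynomials $h_n=w\sum_{j+l=n}c_{jl}\xi^j\zeta^l$ have the required properties.
\end{proof}

We will use that $\sum_n2^n\beta_n=4$, and that $1/2\le w\le2\sqrt\kappa$ and $|t-w^2|\le w/2$ on $I$.

Let $W=\prod_{i=1}^kw(t_i)$. We call a product of univariate polynomials $U=\prod_{i=1}^ku_i(t_i)$ \emph{dominated} if $|u_i|\le w$ on $I$ for every $i$, and we take its degree to be $\sum_i\deg u_i$. The next lemma lets $W^2$ absorb errors built from such products. It is a weighted version of the certificates for one plus or minus a product of Chebyshev polynomials, which are used in \cite{KV24,GKV25}.

\begin{lemma}\label{lem:absorb}
If $U$ and $V$ are dominated products of degree at most $D_0$, then $W^2\pm UV\in Q_I(\cP_{D_0+kL})$.
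\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:absorb}
W^2\pm UV=\tfrac12(U\pm V)^2+\tfrac12(W^2-U^2)+\tfrac12(W^2-V^2),
\end{equation}
so it is enough to treat $W^2-U^2$. This difference telescopes:
\[
W^2-U^2=\sum_{i=1}^k\Big(\prod_{l<i}u_l(t_l)\prod_{l>i}w(t_l)\Big)^2\big(w(t_i)^2-u_i(t_i)^2\big).
\]
The last factor is univariate and nonnegative on $I$, so Fact~\ref{ft:lukacs} applies to it. The polynomials that get squared have degree at most $\sum_l\max(L,\deg u_l)\le D_0+kL$.
\end{proof}

We now multiply $k$ copies of the series and truncate by total degree. Truncating each copy separately would lose a factor $\log k$ in the degree, which would be useless in the limit.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $M=5k+\lceil\log(5\sqrt\kappa)\rceil$, so that $D=(3k+9M)L$. Define $\R^2$-valued polynomials $H_0=(w/\sqrt2,h_0)$ and $H_j=(0,h_j)$ for $j\ge1$, and put $s_{jj'}=\langle H_j,H_{j'}\rangle$. Then $s_{00}=w^2$, and $s_{jj'}=h_jh_{j'}$ for all other pairs. By Lemma~\ref{lem:series}, $t=\sum_{j,j'}s_{jj'}(t)$ on $I$. Let $S_0=1$, and for $1\le i\le k$ let
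\[
S_i=\Big\|\sum_{n\in\N^i,\ |n|\le M}H_{n_1}(t_1)\otimes\cdots\otimes H_{n_i}(t_i)\Big\|^2
=\sum_{\substack{n,n'\in\N^i\\|n|,|n'|\le M}}\ \prod_{l\le i}s_{n_ln'_l}(t_l).
\]
For $i=k$, the coordinates of the vector inside the norm have degree at most $(k+3M)L$, and the first coordinate equals $2^{-k/2}W$. Therefore
\begin{equation}\label{eq:slack}
S_k-2^{-k}W^2\in Q_I(\cP_D).
\end{equation}

We show that the term $2^{-k}W^2$ pays for the truncation error. For $0\le p,p'\le M$ define the polynomial $e_{p,p'}(t)=t-\sum_{j\le p,\,j'\le p'}s_{jj'}(t)$. On $I$ it satisfies
\[
|e_{p,p'}|\le w^2\sum_{j>p\text{ or }j'>p'}\beta_j\beta_{j'}\le8\,(2^{-p}+2^{-p'})\,w^2 .
\]
The error is given by the following finite identity between polynomials:
\begin{align}
t_1\cdots t_k-S_k&=\sum_{i=1}^k(t_iS_{i-1}-S_i)\prod_{l>i}t_l\notag\\
&=\sum_{i=1}^k\ \sum_{\substack{n,n'\in\N^{i-1}\\|n|,|n'|\le M}}\Big(\prod_{l<i}s_{n_ln'_l}(t_l)\Big)\,e_{M-|n|,M-|n'|}(t_i)\prod_{l>i}t_l.\label{eq:error}
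\end{align}

Say that a univariate polynomial has \emph{weight} at most $\omega$ if it equals a finite sum $\sum_jc_ju_jv_j$, where $\sum_j|c_j|\le\omega$ and the polynomials $u_j,v_j$ are bounded by $w$ in absolute value on $I$. Three kinds of factor occur in \eqref{eq:error}.
\begin{itemize}
\item $s_{jj'}$ has weight at most $\beta_j\beta_{j'}$, with $\deg u\le(3j+1)L$ and $\deg v\le(3j'+1)L$.
\item $e_{p,p'}=\frac12\cdot2e_{p,p'}$ has weight at most $32\sqrt\kappa\,(2^{-p}+2^{-p'})$, with degrees at most $(6M+2)L$.
\item $t=w\cdot w+\frac12\cdot2(t-w^2)$ has weight at most $2$, with degrees at most $2L$.
\end{itemize}
Multiplying out gives $t_1\cdots t_k-S_k=\sum_jc_jU_jV_j$, where the $U_j$ and $V_j$ are dominated products of degree at most $(2k+9M)L=D-kL$. The coefficients satisfy
\begin{align*}
\sum_j|c_j|&\le\sum_{i=1}^k\ \sum_{n,n'\in\N^{i-1}}\Big(\prod_{l<i}\beta_{n_l}\beta_{n'_l}\Big)\cdot32\sqrt\kappa\,2^{-M}\big(2^{|n|}+2^{|n'|}\big)\cdot2^{k-i}\\
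&\le64\sqrt\kappa\,2^{-M}\sum_{i=1}^k16^{i-1}2^{k-i}\ \le\ 5\sqrt\kappa\,16^k\,2^{-M}\ \le\ 2^{-k}.
\end{align*}
Finally,
\[
t_1\cdots t_k=\big(S_k-2^{-k}W^2\big)+\Big(2^{-k}-\sum_j|c_j|\Big)W^2+\sum_j|c_j|\big(W^2+\sgn(c_j)\,U_jV_j\big).
\]
By \eqref{eq:slack} and Lemma~\ref{lem:absorb}, every term on the right belongs to $Q_I(\cP_D)$.
\end{proof}

\subsection{The log-rank theorem}

\begin{theorem}\label{thm:main}
Let $A$ be a positive matrix with $N$ rows, rank $r$ and spread at most $\kappa$, where $\kappa>1$. For every $k\ge1$,
\[
\log\prank(A^{\otimes k})\le\log(kN+1)+O\Big((k+\log\kappa)\sqrt\kappa\,\log\big(2+r/\sqrt\kappa\big)\Big).
\]
In particular, $\sqrt r\le\arank(A)\le r^{O(\sqrt\kappa)}$.
\end{theorem}

\begin{proof}
Scale $A$ so that its entries lie in $[1,\kappa]$, and apply Theorem~\ref{thm:cert} and Lemma~\ref{lem:cert}. Since $D\ge k\sqrt\kappa$,
\[
\binom{rk+D}D\le\big(e(1+rk/D)\big)^D\le\big(e(1+r/\sqrt\kappa)\big)^D .
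\]
This proves the first claim. For $r\ge2$ the second follows by letting $k\to\infty$ and using \eqref{eq:trivial}. For $r=1$ it holds because $\prank(A)=1$.
\end{proof}

One may of course rescale the rows and columns to reduce the spread before applying the theorem. We also obtain a limitation on lower bound methods that does not depend on how they are defined.

\begin{corollary}
Let $B$ be a nonnegative function on nonnegative matrices such that $B(A)\le\prank(A)$ and $B(A^{\otimes k})\ge B(A)^k$ for all $A$ and $k$. Then $B(A)\le r^{O(\sqrt\kappa)}$ for every positive matrix $A$ of rank $r$ and spread at most $\kappa$.
\end{corollary}

Because Theorem~\ref{thm:cert} is a polynomial identity, we can substitute any commuting operators into it. The \emph{operator Schmidt rank} of a bipartite state $\rho$ is the least $r$ such that $\rho=\sum_{a=1}^rK_a\otimes L_a$. Its \emph{purification rank} is the least Schmidt rank of a purification in which each player holds an ancilla. The logarithm of the latter is the number of qubits needed to generate $\rho$ exactly \cite{JSWZ13}. For one copy of a general state, it is not bounded by any function of the operator Schmidt rank \cite{DSPC13}.

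\begin{theorem}\label{thm:states}
Let $\rho$ be a positive definite state on $\mathbb C^N\otimes\mathbb C^{N'}$ with operator Schmidt rank $r\ge2$, whose eigenvalues are within a factor $\kappa>1$ of each other. Then $\rho^{\otimes k}$ has purification rank at most $(kN^2+1)\,r^{O(\sqrt\kappa(k+\log\kappa))}$.
\end{theorem}

\begin{proof}
Scale $\rho$ to have spectrum in $[1,\kappa]$, and let $\rho_i$ act as $\rho$ on the $i$th copy and as the identity elsewhere. Theorem~\ref{thm:cert} gives $\rho^{\otimes k}=\sum_jG_jG_j^\dagger$. Here each $G_j$ is $p(\rho_1,\ldots,\rho_k)$ for some $p\in\cP_D$, possibly multiplied by one operator $\sqrt{(\rho_i-1)(\kappa-\rho_i)}$.

Expand $p(\rho_1,\ldots,\rho_k)$ using $\rho=\sum_aK_a\otimes L_a$. The operators on Alice's side are tensor products of $k$ words in the $K_a$, of total length at most $D$. There are at most $\binom{k+D}kr^D\le r^{3D}$ of these. Allowing in addition an arbitrary operator on one copy, we find that Alice's sides of all the $G_j$ lie in a common space of dimension at most $(kN^2+1)r^{3D}$. The vector $\sum_j\mathrm{vec}(G_j)\otimes|j\rangle$, with the last register given to Bob, is a purification of at most this Schmidt rank.
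\end{proof}

\section{A matching lower bound}

We now show that the exponent $\sqrt\kappa$ cannot be improved. Following \cite{LRS15}, we start from a function that is hard for sums of squares and turn it into a pattern matrix.

\begin{definition}
For $f:\pmone^n\to\R_+$ and an integer $b\ge1$, the matrix $M_{f,b}$ has rows $x\in(\pmone^b)^n$, columns $y\in[b]^n$, and entries $M_{f,b}(x,y)=f(x_y)$, where $x_y=(x_{1,y_1},\ldots,x_{n,y_n})$.
\end{definition}

Writing $f^{\otimes k}$ for the product of $k$ copies of $f$ on disjoint variables, we have $M_{f,b}^{\otimes k}=M_{f^{\otimes k},b}$.

\subsection{From factorizations to sums of squares}

We need a lifting theorem that stays exponentially strong when $b$ is fixed and $n$ grows. The one in \cite{LRS15} needs $b$ to grow with $n$, and the one in \cite{KL26} loses logarithmic factors in the exponent. Fully exponential bounds for single copies were obtained in \cite{Ope26,PP26}. Theorem~\ref{thm:lift} below is a variant of these results in the form we need, and we prove it from scratch, one bit at a time.

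Let $R=\sqrt b$. For $z\in\pmone^n$ define the column vector
\[
v(z)=\bigotimes_{i=1}^n\big(1,\ z_i/\sqrt R\,\big)^T .
\]
Its coordinates are $R^{-|\alpha|/2}\prod_{i\in\alpha}z_i$ for $\alpha\subseteq[n]$. In this section $\mathbb I$ denotes the $s$-by-$s$ identity matrix.

\begin{lemma}\label{lem:onebit}
Let $P_0,P_1$ be Hermitian $s$-by-$s$ matrices with $P_0\pm P_1\succeq0$. There is a $2s$-by-$2s$ matrix $\Gamma\succeq0$ such that $(v(z)\otimes\mathbb I)^\dagger\,\Gamma\,(v(z)\otimes\mathbb I)=P_0+zP_1$ for $z\in\pmone$, and
\[
\fro\Gamma^2\le\fro{P_0}^2+R^2\fro{P_1}^2 .
\]
\end{lemma}

\begin{proof}
Define Hermitian matrices $U,V$ by $U\pm V=\sqrt{P_0\pm P_1}$. Then $P_0=U^2+V^2$ and $P_1=UV+VU$. Let $Z=\begin{bmatrix}U&\sqrt R\,V\end{bmatrix}$ and $\Gamma=Z^\dagger Z$. The first claim holds because $Z(v(z)\otimes\mathbb I)=U+zV$.

Both $U+V$ and $V(U-V)V$ are positive semidefinite, so
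\[
0\le\Tr\big((U+V)V(U-V)V\big)=\Tr(UVUV)-\Tr(V^4).
\]
It follows that $\fro{P_1}^2=2\Tr(U^2V^2)+2\Tr(UVUV)\ge2\Tr(P_0V^2)\ge2\Tr(V^4)$. Since $ZZ^\dagger=P_0+(R-1)V^2$ has the same nonzero eigenvalues as $\Gamma$, we get
\[
\fro\Gamma^2=\fro{P_0}^2+2(R-1)\Tr(P_0V^2)+(R-1)^2\,\Tr(V^4)\le\fro{P_0}^2+\frac{R^2-1}2\fro{P_1}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nbits}
Let $E_x\succeq0$ be $s$-by-$s$ matrices indexed by $x\in(\pmone^b)^n$. There are matrices $\Gamma_y\succeq0$ of size $2^ns$, indexed by $y\in[b]^n$, such that $\E_y\fro{\Gamma_y}^2\le\E_x\fro{E_x}^2$ and
\[
(v(z)\otimes\mathbb I)^\dagger\,\Gamma_y\,(v(z)\otimes\mathbb I)=\E_x[E_x\mid x_y=z]\qquad\text{for all $y$ and $z$.}
\]
\end{lemma}

\begin{proof}
First let $n=1$. Then $\E_x[E_x\mid x_y=z]=\E_x[E_x]+z\,\E_x[x_yE_x]$, and we take $\Gamma_y$ from Lemma~\ref{lem:onebit}. The functions $1,x_1,\ldots,x_b$ are orthonormal and $R^2=b$, so Bessel's inequality gives
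\[
\E_y\fro{\Gamma_y}^2\le\fro{\E_x[E_x]}^2+\sum_{y=1}^b\fro{\E_x[x_yE_x]}^2\le\E_x\fro{E_x}^2 .
\]
For $n>1$, apply this case to the last block $x_n$, separately for every value of $x'=(x_1,\ldots,x_{n-1})$. We obtain matrices $\Gamma'_{y_n}(x')\succeq0$ of size $2s$. Then, for every $y_n$, apply the induction hypothesis to the family $x'\mapsto\Gamma'_{y_n}(x')$. The two norm inequalities compose, and so do the two identities, by linearity of expectation.
\end{proof}

\begin{theorem}\label{thm:lift}
Let $f:\pmone^n\to[0,K]$ and $s=\prank(M_{f,b})$. There is a function $g$ from $\pmone^n$ to a real Euclidean space with $\|g(z)\|^2=f(z)$, such that for every $D\ge0$ the part $g^{>D}$ of degree greater than $D$ in its multilinear expansion satisfies
\[
\|g^{>D}(z)\|^2\le sK\,2^n\,b^{-D/2}\qquad\text{for all }z.
\]
\end{theorem}

\begin{proof}
Take an optimal factorization $M_{f,b}(x,y)=\Tr(E_xF_y)$ and normalize it as in \cite{LWW17}. Namely, by optimality $\E_yF_y$ is invertible, so after a congruence we may assume $\E_yF_y=\mathbb I$. Then $\E_y\Tr(F_y)=s$, and $\fro{E_x}\le\Tr(E_x)=\E_yM_{f,b}(x,y)\le K$.

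The matrices of Lemma~\ref{lem:nbits} thus have $\E_y\fro{\Gamma_y}\le K$. By Cauchy--Schwarz, $\E_y\sqrt{\fro{\Gamma_y}\Tr(F_y)}\le\sqrt{sK}$, so we can fix a $y$ with $\fro{\Gamma_y}\Tr(F_y)\le sK$. Consider the linear map
\[
\Lambda(u)=\Gamma_y^{1/2}\big(u\otimes F_y^{1/2}\big)
\]
from $\R^{2^n}$ to matrices, viewed as a real Euclidean space with the Frobenius norm. It satisfies $\|\Lambda(u)\|^2\le sK\|u\|^2$. Put $g(z)=\Lambda(v(z))$. Then
\[
\|g(z)\|^2=\Tr\big(F_y\,\E_x[E_x\mid x_y=z]\big)=f(z).
\]
Finally, $g^{>D}(z)$ is the image under $\Lambda$ of the part of $v(z)$ with $|\alpha|>D$, whose squared norm is at most $2^nR^{-D}$.
\end{proof}

\subsection{A lower bound that survives tensoring}

By Theorem~\ref{thm:main}, high sum-of-squares degree of $f$ is not enough to make $\arank(M_{f,b})$ large. We show that it is enough to have a witness of high degree that tolerates a \emph{relative} error $\delta$ in the values of $f$.

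\begin{definition}
A \emph{$(d,\delta)$-witness} for a positive function $f$ on $\pmone^m$ is a nonzero function $\lambda:\pmone^m\to\R$ such that $\sum_z\lambda(z)p(z)^2\ge0$ for every real polynomial $p$ of degree at most $d$, and
\[
\sum_z\lambda(z)f(z)\le-\delta\sum_z|\lambda(z)|f(z).
\]
\end{definition}

\begin{theorem}\label{thm:product}
Suppose $f:\pmone^m\to[1,K]$ has a $(d,\delta)$-witness, where $d\ge1$ and $0<\delta\le1$. Then for all $b,k\ge1$,
\[
\prank\big(M_{f,b}^{\otimes k}\big)\ge\frac{\delta^2}{64}\left(\frac{b^{\delta^2d/128}}{2^mK}\right)^k .
\]
\end{theorem}

\begin{proof}
Suppose the inequality fails. Apply Theorem~\ref{thm:lift} to $f^{\otimes k}$ with $D=\delta^2dk/64$. This gives a vector-valued function $g=g'+g''$ with $\|g(z)\|^2=f^{\otimes k}(z)\ge1$, where $g'$ has degree at most $D$ and $\|g''(z)\|\le\delta/8$ for all $z$.

Let $\lambda$ be the witness and let $\mu$ be the probability distribution proportional to $|\lambda|$. From now on, norms and inner products of functions are taken in $L^2(\mu^{\otimes k})$. We have $\|g''\|\le\frac\delta8\|g\|$ and hence $\|g'\|\le\frac98\|g\|$.

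Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the polynomials of degree at most $d$, and let $\Pi_i$ apply $\Pi$ to the $i$th block of variables. These projections commute, so the functions
\[
g'_T=\prod_{i\in T}(1-\Pi_i)\prod_{i\notin T}\Pi_i\ g',\qquad T\subseteq[k],
\]
form an orthogonal decomposition of $g'$. If $|T|>D/d$, then each monomial of $g'$ has degree at most $d$ in some block $i\in T$, and so $g'_T=0$. Therefore
\[
\sum_{i=1}^k\|(1-\Pi_i)g'\|^2=\sum_T|T|\,\|g'_T\|^2\le\frac Dd\|g'\|^2=k\,\frac{\delta^2}{64}\|g'\|^2 .
\]
Choose $i$ with $\|(1-\Pi_i)g'\|\le\frac\delta8\|g'\|$. For this block,
\[
\|g-\Pi_ig\|\le\frac\delta8\cdot\frac98\|g\|+\frac\delta8\|g\|<\frac\delta2\|g\| .
\]

Let $S$ be multiplication by the sign of $\lambda$, evaluated on the $i$th block. Once the other blocks are fixed, every coordinate of $\Pi_ig$ agrees on the support of $\mu$ with a polynomial of degree at most $d$. So $\langle\Pi_ig,S\,\Pi_ig\rangle\ge0$. On the other hand,
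\[
\langle g,Sg\rangle=\E_\mu[\sgn(\lambda)f]\cdot(\E_\mu f)^{k-1}\le-\delta\,(\E_\mu f)^k=-\delta\|g\|^2 .
\]
These two inner products differ by at most $2\|g\|\,\|g-\Pi_ig\|<\delta\|g\|^2$, which is a contradiction.
\end{proof}

\subsection{The knapsack function}

For odd $m$, define
\[
f_m(z)=2(z_1+\cdots+z_m)^2-1 .
\]
On $\pmone^m$ this function takes values in $[1,2m^2]$. Functions of this type were used in \cite{LRS15}, and their approximation with additive error was studied in \cite{LPWY16}. To handle relative error, we represent the functional of Fact~\ref{ft:grigoriev} by weights concentrated near the middle of the cube.

\begin{lemma}\label{lem:witness}
If $m=8\ell+1$ with $\ell$ odd, then $f_m$ has a $(2\ell,10^{-5})$-witness.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of the $m+1$ odd integers in $[-m,m]$. By Lagrange interpolation, every univariate polynomial $P$ of degree at most $m$ satisfies $P(0)=\sum_{t\in\mathcal T}c_tP(t)$, where $c_t=\prod_{s\in\mathcal T\setminus\{t\}}\frac s{s-t}$. With $j=(m+t)/2$ we have
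\[
|c_t|=\frac{(1\cdot3\cdots m)^2}{|t|\,2^m\,j!\,(m-j)!},
\]
which is largest at $t=\pm1$. Hence $|c_t|\le c_1=\frac12\prod_{s=3,5,\ldots,m}\frac{s^2}{s^2-1}\le1$.

The polynomial
\[
\varphi(t)=\left(\frac{T_\ell(t/m)}{\ell t/m}\right)^4
\]
has degree $4\ell-4$. It satisfies $\varphi(0)=1$, and $0\le\varphi(t)\le9^4/t^4$ on $\mathcal T$. Define $\lambda$ by dividing the weight $c_t\varphi(t)$ equally among the points with coordinate sum $t$. If $h$ has degree at most $4\ell$, then $\varphi\overline h$ has degree at most $m$, and so
\[
\sum_z\lambda(z)h(z)=\sum_{t\in\mathcal T}c_t\varphi(t)\overline h(t)=\overline h(0).
\]
By Fact~\ref{ft:grigoriev}, this is nonnegative when $h$ is the square of a polynomial of degree at most $2\ell$. For $h=f_m$ it equals $-1$. Finally,
\[
\sum_z|\lambda(z)|f_m(z)\le\sum_{t\in\mathcal T}\frac{9^4}{t^4}\cdot2t^2\le2\cdot9^4\cdot\frac{\pi^2}4<10^5 .\qedhere
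\]
\end{proof}

\begin{theorem}\label{thm:tight}
There are absolute constants $c,b_0>0$ such that for all $m\equiv9\pmod{16}$ and all integers $b\ge b_0$, the matrix $M_{f_m,b}$ has rank at most $m^2b^2$, spread at most $2m^2$, and
\[
\arank(M_{f_m,b})\ge b^{cm}.
\]
Consequently, for all $\kappa\ge2$ and integers $r\ge\kappa^2$, the supremum of $\log\arank(A)$ over positive matrices of rank at most $r$ and spread at most $\kappa$ is $\Theta(\sqrt\kappa\log r)$.
\end{theorem}

\begin{proof}
Every column of $M_{f_m,b}$ is a linear combination of the constant function and the $\binom m2b^2$ products of two variables from different blocks. This bounds the rank, and the bound on the spread is clear. Since $2\ell\ge m/5$ and $2^m\cdot2m^2\le8^m$, Theorem~\ref{thm:product} and Lemma~\ref{lem:witness} give $\arank(M_{f_m,b})\ge(b^{2c}/8)^m$ with $2c=10^{-10}/640$. We take $b_0=8^{1/c}$.

In the second statement, the upper bound is Theorem~\ref{thm:main}. For the lower bound, suppose first that $\kappa$ exceeds a sufficiently large absolute constant. Take the largest $m\equiv9\pmod{16}$ with $2m^2\le\kappa$, and let $b=\lfloor\sqrt{r/\kappa}\rfloor$. Then $m=\Omega(\sqrt\kappa)$ and $m^2b^2\le r$. Also $b\ge\lfloor r^{1/4}\rfloor\ge b_0$, so $\log\arank(M_{f_m,b})=\Omega(\sqrt\kappa\log r)$. For the remaining values of $\kappa$, use the $r$-by-$r$ matrix with twos on the diagonal and ones elsewhere, together with \eqref{eq:trivial}.
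\end{proof}

The \emph{correlation polytope} on $n$ variables is the convex hull of the matrices $xx^T$ with $x\in\{0,1\}^n$. Its slack matrix $S_n$ has a row for each vertex and a column for each facet, and has rank $O(n^2)$.

\begin{corollary}\label{cor:cor}
$\arank(S_n)=2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
The matrix $S_n$ has $2^n$ rows, which gives the upper bound. For large $n$, let $b=\lceil b_0\rceil$ and take the largest $m\equiv9\pmod{16}$ with $mb\le n$. Each column of $M_{f_m,b}$ is a nonnegative quadratic function of $mb$ of the $n$ bits. It is therefore an affine function that is nonnegative on the polytope, and by Farkas' lemma it is a nonnegative combination of facet slacks. So, up to repeated rows, $M_{f_m,b}=S_nZ$ for a nonnegative matrix $Z$. Multiplying by $Z^{\otimes k}$ cannot increase the PSD-rank of $S_n^{\otimes k}$. Hence $\arank(S_n)\ge b^{cm}=2^{\Omega(n)}$.
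\end{proof}

Our bounds do not match when $r$ is small compared with $\kappa$. In particular, we do not know whether $\arank(A)$ is bounded by some function of $\rank(A)$ alone.

\section{Matrices with nearly equal entries}

In this section we determine the amortized PSD-rank of all matrices of spread at most $1.01$, and compare it with their PSD-rank and their amortized nonnegative rank.

\subsection{The exact amortized PSD-rank}

Lee, Wei and de Wolf \cite{LWW17} found that $B_1(A)=\sqrt{\rank(A)}$ is tight up to a constant factor for the nonequality and inner product matrices. After amortization it is exactly tight on a neighborhood of $J$ whose radius does not depend on the size or the rank.

\begin{theorem}\label{thm:exact}
Every positive matrix $A$ of spread at most $1.01$ satisfies $\arank(A)=\sqrt{\rank(A)}$.
\end{theorem}

\begin{proof}
Let $A$ have $N$ rows and rank $r\ge2$, the case $r=1$ being trivial. Divide each row by its first entry. Now the entries lie in $I=[0.99,1.01]$ and the first column is the all-ones vector. In the variables $u_i=100(t_i-1)$, the constraints defining $Q_I$ are positive multiples of $1-u_i^2$, and $t_1\cdots t_k$ becomes $F=\prod_i(1+u_i/100)$.

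Let $k=10M$. Let $\mathcal M$ be the set of monomials in $u$ that have degree at most $M$, or divide $u_1\cdots u_{k/2}$, or divide $u_{k/2+1}\cdots u_k$. Let $\cP$ be its span. The set $\mathcal M$ is closed under taking divisors, so for $U=u_{i_1}\cdots u_{i_d}\in\mathcal M$ we have
\[
1-U^2=\sum_{j=1}^d(1-u_{i_j}^2)(u_{i_1}\cdots u_{i_{j-1}})^2\in Q_I(\cP).
\]
Identity \eqref{eq:absorb} with $W=1$ then gives $1\pm UV\in Q_I(\cP)$ for all $U,V\in\mathcal M$.

For a power series $G=\sum_\alpha G_\alpha u^\alpha$, let $\|G\|_\theta=\sum_\alpha|G_\alpha|\theta^{|\alpha|}$. This norm is submultiplicative. Put $\eta=0.95^k$. From the binomial series, $\|1/F\|_5\le\eta^{-1}$ and $\|\sqrt F\|_5\le\eta^{-1/2}$. The absolute values of the Taylor coefficients of $\sqrt{1-s}$ sum to $2$. Hence $G=\sqrt F\sqrt{1-\eta/F}$ is a real power series with $G^2=F-\eta$ and $\|G\|_5\le2\eta^{-1/2}$.

Let $P$ be the part of $G$ of degree at most $M$. The polynomial $\Delta=F-\eta-P^2=(G-P)(G+P)$ satisfies
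\[
\|\Delta\|_1\le2\cdot5^{-M}\|G\|_5^2\le8\cdot5^{-k/10}\,\eta^{-1}.
\]
Since $5^{1/10}\cdot0.95^2>1.05$, this is at most $\eta$ for large $k$. Every monomial of $\Delta$ is multilinear or has degree at most $2M$, so it is a product of two elements of $\mathcal M$. Therefore $\eta+\Delta\in Q_I(\cP)$, and $F=P^2+\eta+\Delta\in Q_I(\cP)$.

It remains to bound the dimension $s$ in Lemma~\ref{lem:cert}. The columns of $J$ and of $100(A-J)$ lie in the column space of $A$. So the monomials dividing $u_1\cdots u_{k/2}$ contribute at most $r^{k/2}$ dimensions, and the same holds for the second half. The monomials of degree at most $M$ contribute at most
\[
\binom{(r-1)k+M}M\le\big(e(10r-9)\big)^M\le r^{5M}=r^{k/2},
\]
where we used $r\ge2$. Thus $\prank(A^{\otimes k})\le3(kN+1)\,r^{k/2}$ for all large multiples $k$ of $10$. Together with \eqref{eq:trivial}, this proves the theorem.
\end{proof}

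We have not optimized the constant $1.01$, but it cannot be raised above $1+\sqrt2$. For a stochastic matrix $P$, the lower bound $B_4(P)=\sum_x\max_yP(x,y)$ of \cite{LWW17} is multiplicative. On the normalization of $\left[\begin{smallmatrix}\kappa&1\\1&\kappa\end{smallmatrix}\right]$ it equals $2\kappa/(1+\kappa)$, which exceeds $\sqrt2$ when $\kappa>1+\sqrt2$.

\begin{example}
Pelleriti and Pokutta \cite[Sections 1.2 and 1.3]{PP26} construct families of systems of $m$ parity equations, with three variables per equation, in which every assignment violates more than a $0.499$ fraction of the equations. Index the rows of a matrix $A$ by these systems and its columns by assignments, and let each entry be the violated fraction minus $1/4$. They show that $\rank(A)\le m+1$ and $\prank(A)=2^{\Omega(m)}$.

Complementing an assignment exchanges satisfied and violated equations, so all entries of $A$ lie in $[0.249,0.251]$. Theorem~\ref{thm:exact} gives $\arank(A)\le\sqrt{m+1}$. One sample from this distribution costs $\Omega(m)$ qubits, while the amortized cost is at most $\frac12\log(m+1)$ qubits per sample.
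\end{example}

\subsection{Comparison with nonnegative rank}

Classical players cannot achieve such savings in general. We show this by combining the sink function and the entropy argument of Chattopadhyay, Mande and Sherif \cite{CMS20} with a simple reverse hypercontractive inequality, of the type studied in \cite{MOS13}.

A \emph{density} on a finite set is a nonnegative function $a$ with $\E a=1$, and we write $\Ent(a)=\E[a\ln a]$. Call a pair of uniform random variables on the same set \emph{half-correlated} if with probability $1/2$ the second is a copy of the first, and otherwise it is drawn independently.

\begin{lemma}\label{lem:reverse}
Let $(X_1,Y_1),\ldots,(X_k,Y_k)$ be independent half-correlated pairs. For all densities $a$ and $a'$,
\[
\E[a(X)a'(Y)]\ge\big(\E\sqrt a\big)^2\big(\E\sqrt{a'}\big)^2\ge e^{-\Ent(a)-\Ent(a')}.
\]
\end{lemma}

\begin{proof}
We prove the first inequality for all nonnegative functions. For $k=1$, scale so that $\sqrt a$ and $\sqrt{a'}$ have mean $1$. Let $\sigma,\sigma'$ be their variances and $\gamma$ their covariance. Then $\E[aa']\ge(1+\gamma)^2\ge1+2\gamma\ge1-\sigma-\sigma'$, while $\E a\cdot\E a'\ge1+\sigma+\sigma'$. The average of these two quantities is at least $1$, as required. For $k>1$, apply this case to the last pair, and then use induction on the functions $(\E_{x_k}\sqrt a)^2$ and $(\E_{y_k}\sqrt{a'})^2$.

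For the second inequality, $\E\sqrt a$ is the mean of $a^{-1/2}$ under the distribution with density $a$. By Jensen's inequality it is at least $e^{-\Ent(a)/2}$.
\end{proof}

\begin{theorem}\label{thm:classical}
For every sufficiently large $m$ there is a positive matrix $A$ of spread at most $1.01$ and rank $O(m^4)$ such that $\anrank(A)=2^{\Omega(m)}$, whereas $\arank(A)=O(m^2)$.
\end{theorem}

\begin{proof}
The rows $x$ and columns $y$ are assignments of bits to the edges of the complete graph on $[m]$. Let $x_i\in\{0,1\}^{m-1}$ be the restriction of $x$ to the edges at vertex $i$. Let $c_i\in\{0,1\}^{m-1}$ indicate the edges joining $i$ to smaller vertices. Call $i$ a \emph{sink} if $x_i\oplus c_i=y_i$. There is at most one sink, because $c_i$ and $c_j$ disagree on the edge $\{i,j\}$.

By Hoeffding's inequality, normalized random sign vectors give unit vectors $\phi(z)$, $z\in\{0,1\}^{m-1}$, in dimension $O(m^3)$, whose pairwise inner products are at most $1/(10m)$ in absolute value. Put $\epsilon=1/200$ and
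\[
A(x,y)=1-\epsilon\sum_{i=1}^m\langle\phi(x_i\oplus c_i),\phi(y_i)\rangle .
\]
An entry is within $\epsilon/10$ of $1-\epsilon$ if there is a sink, and within $\epsilon/10$ of $1$ otherwise. So $A$ has spread at most $1.01$ and rank $O(m^4)$, and Theorem~\ref{thm:exact} gives $\arank(A)=O(m^2)$.

Let $\nu_i$ be the equal mixture of the uniform distribution on pairs $(x,y)$ and the uniform distribution conditioned on $i$ being a sink. For large $m$ we have $\E A\ge1-\epsilon/5$ and $\E_{\nu_i}A\le1-2\epsilon/5$, so $\E_{\nu_i}A\le e^{-\epsilon/5}\,\E A$. Let $\nu$ be the average of $\nu_{i_1}\otimes\cdots\otimes\nu_{i_k}$ over $\mathbf i\in[m]^k$.

Let $a$ and $a'$ be densities on the rows and columns of $A^{\otimes k}$. Write $a_{\mathbf i}$ for the marginal density of the bits that lie, for some $l$, on an edge at vertex $i_l$ in copy $l$. A random $\mathbf i$ keeps each bit with probability $2/m$, so Shearer's inequality gives $\E_{\mathbf i}\Ent(a_{\mathbf i})\le\frac2m\Ent(a)$. The same holds for $a'$. Under $\nu_i$ the pair $(x_i\oplus c_i,y_i)$ is half-correlated, and all other bits are uniform and independent. Lemma~\ref{lem:reverse} and convexity therefore yield
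\begin{equation}\label{eq:rect}
\E_\nu[a(x)a'(y)]\ge\exp\Big(-\frac2m\big(\Ent(a)+\Ent(a')\big)\Big).
\end{equation}

Now let $s$ be the nonnegative rank of $A^{\otimes k}$. We can write $A^{\otimes k}(x,y)/(\E A)^k=\sum_{j=1}^sp_j\,a_j(x)a'_j(y)$ with densities $a_j,a_j'$ and a probability vector $p$. The left side is at most $e^k$. The terms with $p_j\ge1/(2s)$ have total weight at least $1/2$, and each of them satisfies
\[
\Ent(a_j)+\Ent(a'_j)\le\ln(\max a_j\cdot\max a'_j)\le k+\ln(2s).
\]
Taking expectations under $\nu$ and applying \eqref{eq:rect} to these terms, we obtain
\[
e^{-\epsilon k/5}\ge\frac12\exp\Big(-\frac2m\big(k+\ln(2s)\big)\Big).
\]
Letting $k\to\infty$ gives $\ln\anrank(A)\ge\epsilon m/10-1$.
\end{proof}

\end{document}
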